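# On extrapolating the error rate of known-covariance linear discriminant analysis under Kolmogorov asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $n$ observations can predict the error rate of linear discriminant analysis trained on $N\ge n$ observations. The two classes have equal sizes, a common known covariance matrix and a Mahalanobis distance in a compact subinterval of $(0,\infty)$, and the dimension is proportional to $n$. For Gaussian populations the minimax mean squared error is of order $1/n$ for every $N$. When normality is replaced by a fourth-moment condition, we show that it lies between constant multiples of $n^{-(1+\alpha)n/N}$ and $n^{-(1-\alpha)n/N}$, for every $\alpha\in(0,1)$. Uniformly consistent extrapolation is then possible if and only if $N=o(n\log n)$. If the departure from normality also has a bounded derivative of order $k\ge2$, the minimax mean squared error for the error rate of the population discriminant is of order $(\log n)^{-k}$, and we find its exact constant. The lower bounds come from a randomization that produces the whole high-dimensional sample from a univariate Gaussian deconvolution experiment. Smoothed error counts give the upper bounds.

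*AMS subject classification.* Primary 62H30; Secondary 62C20, 62B15, 62G20.

*Keywords and phrases.* Deconvolution, error estimation, Kolmogorov asymptotics, learning curve, minimax lower bound, smoothed error estimator.

## 1 Introduction

*1.1. Smoothing and the learning curve.* Glick (1978) and Snapinn and Knoke (1985) proposed estimating the error of linear discriminant analysis (LDA) by a smoothed count of misclassified training points. Zollanvari and Genton (2013) analyzed this estimator, $\hat\epsilon_{sr}$, for Gaussian populations with a known covariance matrix.

Suppose there are $n/2$ observations per class, the dimension satisfies $p/n\to J$, and the Mahalanobis distance is $\delta$. Let $b$ be the smoothing parameter, and let $e_N$ be the expected error of LDA trained on $N$ observations, with $N/n\to\lambda$. Their Theorems 3.4 and 4.2 give

$$
\mathrm E(\hat\epsilon_{sr})\to\Phi\Big(-\frac12\sqrt{\frac{\delta^2+4J}{1+b^2}}\Big),\qquad
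e_N\to\Phi\Big(-\frac{\delta^2}{2\sqrt{\delta^2+4J/\lambda}}\Big). \tag{1.1}
$$

The two limits agree when

$$
1+b^2=(\delta^2+4J)(\delta^2+4J/\lambda)/\delta^4. \tag{1.2}
$$

The case $\lambda=1$ is their optimal smoothing parameter. But (1.2) can be solved for every $\lambda\ge1$. Under normality, smoothing therefore reaches the whole learning curve $N\mapsto e_N$, including its endpoint $e_\infty$, the error of the population discriminant. We determine how much of this survives without normality, for smoothing or for any other method.

*1.2. Why look beyond the available sample size?* At $N=n$, cross-validation needs no distributional model. The values of $e_N$ for $N>n$ decide whether more data are worth collecting. They are commonly obtained by extrapolating a fitted curve (Fukunaga and Hayes, 1989; Mukherjee et al., 2003) or from a Gaussian model (Dobbin and Simon, 2007).

The refined high-dimensional analyses of Zollanvari, Braga-Neto and Dougherty (2011), Watanabe et al. (2014) and Tonda, Nakagawa and Wakaki (2016) concern Gaussian populations and $N=n$. El Karoui and Kösters (2011) showed that such calculations are sensitive to the geometry of the data. Kong and Valiant (2018) estimate the limiting performance of linear predictors from few observations, with Gaussian covariates in the case of classification. The lower bounds of Antos, Devroye and Györfi (1999) concern the unrestricted Bayes error, which is a different target. We know of no earlier minimax theory for $e_N$.

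*1.3. What is proved?* We keep the known covariance matrix and equal class sizes, let $p/n\to J\in(0,\infty)$, and restrict $\delta$ to a compact subinterval of $(0,\infty)$. The minimax mean squared error for estimating $e_N$ is as follows.

| Populations | $N/n\to\lambda\in[1,\infty)$ | $N/(n\log n)$ has a limit in $(0,\infty]$ |
|---|---|---|
| Gaussian | order $1/n$ | order $1/n$ |
| moment condition (2.1) and smoothness (2.2) | $n^{-1/\lambda+o(1)}$ | explicit constant times $(\log n)^{-k}$ |
| moment condition (2.1) only | $n^{-1/\lambda+o(1)}$ | bounded away from zero |

The last column includes $N=\infty$. The lower bounds in the last two rows use populations that are arbitrarily close to Gaussian in total variation and non-Gaussian in only one direction.

*1.4. Why deconvolution?* Under Kolmogorov asymptotics, the sample discriminant behaves like the population discriminant plus Gaussian noise with variance proportional to $p/N$. Predicting the effect of more data means removing part of that noise.

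For univariate deconvolution, the Fourier estimators and high-frequency alternatives that we use go back to Carroll and Hall (1988), Fan (1991) and Butucea and Tsybakov (2008). Sawaya, Uematsu and Imaizumi (2024) deconvolve an estimated index in high-dimensional regression. Distributions with one hidden non-Gaussian direction appear in Blanchard et al. (2006) and Diakonikolas, Kane and Stewart (2017). A horizon of $n\log n$ is also known in the prediction of unseen species (Orlitsky, Suresh and Wu, 2016).

Univariate lower bounds do not apply directly here. The statistician sees all $np$ numbers and might use non-normality to locate the discriminant direction more accurately. Our main new tool, Theorem 3.2, shows that this gains almost nothing when the non-normality is confined to a small subpopulation.

*1.5. Organization of the paper.* Section 2 defines the model and the estimators. Section 3 proves the reduction to deconvolution and derives the minimax results from it. Section 4 treats the Gaussian case. Section 5 gives examples and discussion, and Section 6 concludes.

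## 2 LDA, its learning curve, and the estimators

*2.1. The populations.* The populations $\Pi_0,\Pi_1$ have equal prior probabilities, means $\mu_0,\mu_1$ and a known nonsingular covariance matrix $\Sigma$. After multiplying by $\Sigma^{-1/2}$, we take $\Sigma=I$. Put $\theta=(\mu_0-\mu_1)/2$ and $r=|\theta|=\delta/2$. An observation from $\Pi_c$ can be written as

$$
X=\tfrac12(\mu_0+\mu_1)+s(\theta+Y),\qquad s=(-1)^c,\quad \mathrm EY=0,\quad \mathrm EYY^T=I .
$$

The law of $Y$ may depend on the class.

Fix $0<\delta_-<\delta_+<\infty$ and $L>2$. Let $\mathcal P$ be the set of pairs of populations for which $\delta\in[\delta_-,\delta_+]$ and, in both classes,

$$
\mathrm{Var}(Y^TAY)\le L\,\mathrm{tr}(A^2)\quad\text{for every symmetric matrix }A. \tag{2.1}
$$

If $Y$ has independent coordinates in some orthonormal basis, the left side equals $2\,\mathrm{tr}(A^2)+\sum_i(\mathrm EY_i^4-3)A_{ii}^2$ in that basis. In that case (2.1) holds whenever all $\mathrm EY_i^4\le L+1$.

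Let $F_c$ be the distribution function of $\theta^TY/r$ in class $c$. For an integer $k\ge2$ and $M>0$, let $\mathcal P_{k,M}$ be the subset of $\mathcal P$ on which $F_c^{(k-1)}$ exists and is absolutely continuous, and

$$
\|(F_c-\Phi)^{(k)}\|_\infty\le M,\qquad c=0,1. \tag{2.2}
$$

Let $\mathcal N$ be the set of Gaussian pairs in $\mathcal P$. Then $\mathcal N\subset\mathcal P_{k,M}\subset\mathcal P$.

*2.2. The learning curve.* LDA assigns $X$ to $\Pi_0$ when

$$
W(X)=\{X-(\bar X_0+\bar X_1)/2\}^T(\bar X_0-\bar X_1)>0 .
$$

For even $N$, let $e_N$ be its expected error with $N/2$ training observations per class. Let $e_\infty$ be the error when $\bar X_c$ is replaced by $\mu_c$. For Gaussian populations $e_\infty$ is the Bayes error; in general it need not be.

We call $T=sW(X)/2$ the *score* of an observation and $B=\theta^T(\theta+Y)$ its *population score*. For a new observation, the class is chosen by a fair coin. Throughout, $Z$ is an independent standard normal variable. Put

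$$
j_N=p/N,\qquad j_\infty=0,\qquad e(j)=P(B+\sqrt j\,Z\le0).
$$

If $B$ has no atom at zero, then $e_\infty=e(0)$.

We observe $n/2$ independent points from each class, and $p/n\to J\in(0,\infty)$. The minimax risk over a class $\mathcal C$ is

$$
\mathcal R_n(N;\mathcal C)=\inf_{\hat e}\,\sup_{\mathcal C}\,\mathrm E(\hat e-e_N)^2 .
$$

Constants $c,C>0$ do not depend on $n$, $N$ or the member of the class. We write $\hat f(\omega)=\int e^{-i\omega y}f(y)\,dy$ for the Fourier transform of a function $f$.

*2.3. The estimated distance.* Let $\bar Y$ be the average of $l$ independent vectors $Y_i$ from either class. The variables $|Y_i|^2$ and $Y_i^TY_{i'}$, $i<i'$, are uncorrelated. Hence

$$
\mathrm E|\bar Y|^2=p/l,\qquad \mathrm{Var}|\bar Y|^2\le(L+2)p/l^2. \tag{2.3}
$$

Let $\hat r^2$ be the point of $[\delta_-^2/4,\delta_+^2/4]$ nearest to $|\bar X_0-\bar X_1|^2/4-p/n$. By (2.3),

$$
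\sup_{\mathcal P}\mathrm E(\hat r-r)^2\le C/n. \tag{2.4}
$$

*2.4. The smoothed hold-out estimator.* Hold out $n'=2\lceil n/(2\log n)\rceil$ observations, half from each class. Train LDA on the other $n_*=n-n'$, and put $j_*=p/n_*$. Let $T_1,\dots,T_{n'}$ be the held-out scores. For a cutoff $\Omega\ge1$ and a bounded real function $w$ on $[0,1]$, define

$$
\hat e_w=\frac1{n'}\sum_{i=1}^{n'}g(T_i),\qquad
g(t)=\frac12-\frac1\pi\int_0^\Omega w(\omega/\Omega)\,e^{j_*\omega^2/2}\,\frac{\sin\omega t}{\omega}\,d\omega. \tag{2.5}
$$

For comparison, the usual Gaussian smoother is

$$
\Phi(-t/\sqrt j)=\frac12-\frac1\pi\int_0^\infty e^{-j\omega^2/2}\,\frac{\sin\omega t}{\omega}\,d\omega. \tag{2.6}
$$

Thus (2.5) is a frequency-limited Gaussian smoother with a negative variance.

## 3 Novel results

*3.1. The learning curve without normality.* We first extend the second formula in (1.1), with an error bound that is uniform in $N$.

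**Theorem 3.1.** *Let $T$ be the score of a new observation under LDA trained on $N<\infty$ observations. There is $C=C(L,\delta_+)$ such that, on $\mathcal P$ and for every Lipschitz function $g$,*

$$
|e_N-e(j_N)|\le C(N^{-1/2}+p^{-1/2}), \tag{3.1}
$$

$$
|\mathrm Eg(T)-\mathrm Eg(B+\sqrt{j_N}Z)|\le C\|g'\|_\infty\sqrt{j_N}\,(N^{-1/2}+p^{-1/2}). \tag{3.2}
$$

*Proof.* Let $(s_i,Y_i)$ describe the training points and $(s,Y)$ the new point. Put $\bar Y=N^{-1}\sum Y_i$ and $\tilde Y=N^{-1}\sum s_iY_i$. Then

$$
T=(\theta+Y-s\tilde Y)^T(\theta+\bar Y)=B+\frac1N\sum_i c_i^TY_i-s\,\tilde Y^T\bar Y, \tag{3.3}
$$

where $c_i=Y+(1-ss_i)\theta$.

Condition on $(s,Y)$. The middle term of (3.3) has variance $U/N$, where $U=|\theta+Y|^2+r^2$. By (2.1), $\mathrm E|U-p|\le C\sqrt p$. Put $\xi_i=c_i^TY_i/\sqrt{NU}$. Condition (2.1) with $A$ of rank one, together with $|c_i|^2\le2U$, gives $\sum\mathrm E|\xi_i|^3\le CN^{-1/2}$.

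The variable $\tilde Y^T\bar Y$ is one quarter of the difference of the squared norms of the two class averages of the $Y_i$. By (2.3), it has mean zero and

$$
\mathrm E(\tilde Y^T\bar Y)^2\le Cp/N^2. \tag{3.4}
$$

We use Theorem 2.1 of Chen and Shao (2007). Let $S=\sum\xi_i$ be a sum of centered functions of independent variables $Y_i$, with $\mathrm{Var}\,S=1$. Let $\Delta$ be any statistic, and let $\Delta_i$ be a statistic that does not involve $Y_i$. Then

$$
\sup_z|P(S+\Delta\le z)-\Phi(z)|\le6.1\sum\mathrm E|\xi_i|^3+\mathrm E|S\Delta|+\sum\mathrm E|\xi_i(\Delta-\Delta_i)|.
$$

Take $\Delta=-s\tilde Y^T\bar Y\sqrt{N/U}$, and let $\Delta_i$ be its expectation over $Y_i$. The Hoeffding decomposition of $\Delta$ has degree two, so $\sum\mathrm E(\Delta-\Delta_i)^2\le2\mathrm E\Delta^2$. By Cauchy–Schwarz and (3.4), the right side is at most $CN^{-1/2}$ when $U\ge p/2$. On that event, replacing $U$ by $p$ changes the normal distribution function by at most $C|U-p|/p$. Since $P(U<p/2)\le Cp^{-1/2}$, (3.1) follows.

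For (3.2), use the Wasserstein bound $|\mathrm Ef(S)-\mathrm Ef(Z)|\le C\|f'\|_\infty\sum\mathrm E|\xi_i|^3$ (Chen, Goldstein and Shao, 2011, Chapter 3). The left side of (3.2) is then at most

$$
\|g'\|_\infty\big\{\mathrm E|\tilde Y^T\bar Y|+CN^{-1}\mathrm E\sqrt U+N^{-1/2}\mathrm E|\sqrt U-\sqrt p|\big\},
$$

which has the stated order. ∎

*3.2. The reduction to deconvolution.* Fix $r>0$ and $C_0<\infty$. Let $\mathcal Q$ be the set of densities on $\mathbb R$ with mean $r^2$, variance $r^2$ and fourth moment at most $C_0$. Given $q\in\mathcal Q$ and $\eta\in(0,1)$, draw $\theta\sim N(0,r^2I/p)$, and put $R=|\theta|$ and $v=\theta/R$. Given $\theta$, draw independent vectors

$$
X_i=a_iv+(I-vv^T)Z_i,\qquad Z_i\sim N(0,I),\quad i=1,\dots,n. \tag{3.5}
$$

With probability $1-\eta$, $a_i\sim N(R,1)$. With probability $\eta$, $a_i=t_i/R$ with $t_i\sim q$.

Let $Q_n(q,\eta)$ be the law of $(X_1,\dots,X_n)$ after averaging over $\theta$. Write $\|\cdot\|$ for total variation and $\varphi_\sigma$ for the $N(0,\sigma^2)$ density.

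**Theorem 3.2.** *Let $p/n\to J$ and $0<\sigma^2<J$. There are Markov kernels $\mathcal K_{n,\eta}$, not depending on $q$, such that*

$$
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{q\in\mathcal Q}\big\|Q_n(q,\eta)-\mathcal K_{n,\eta}(q*\varphi_\sigma)^{\otimes n}\big\|=0 .
$$

*Proof.* By a diagonal argument, it suffices to treat an arbitrary sequence $\eta=\eta_n\to0$.

The kernel first draws the set of observations of the second kind, whose law does not involve $q$. Condition on this set, and let $m$ be its size. Let $X$ be the $m\times p$ matrix of these observations, so that $t=X\theta$ is the vector of their $t_i$. The other observations are independent $N(\theta,I)$. They can be generated, without knowing $\theta$, from their mean $D\sim N(\theta,I/(n-m))$.

Let $P_t$ be the law of $(X,D)$ given $t$. The case $m=0$ is trivial. Call $(m,t)$ *regular* if

$$
1\le m\le\eta^{1/2}p,\qquad t\ne0,\qquad \big||t|^2-m(r^2+r^4)\big|\le\eta^{1/4}\sqrt p .
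$$

By the Markov and Chebyshev inequalities, the probability that $m\ge1$ and $(m,t)$ is not regular tends to zero, uniformly in $q$. It is therefore enough to construct kernels $\mathcal K$, depending on $m$ but not on $t$, such that

$$
\|P_t-\mathcal K\,N(t,\sigma^2I_m)\|\to0. \tag{3.6}
$$

Here and below, limits are uniform over regular $(m,t)$. For such pairs, $m+|t|^2=o(p)$.

*Step 1: a Gaussian reference model.* Put $\tau=p/r^2+m$. In the reference model, $\theta\sim N(0,I/\tau)$ and $D$ has the same law as before given $\theta$. The matrix $X$ is standard Gaussian and independent of $(\theta,D)$, and $t=X\theta$. Let $\tilde P_t$ be the conditional law of $(X,D)$ given $t$.

Given $(\theta,t)$, the pair $(X,D)$ has the same law in both models. Given $t$, the law of $\theta$ is rotation invariant in both. So we need only compare the laws of $R$. In the reference model, $u=\sqrt p\log(R/r)$ has conditional density proportional to $e^{\ell(u)}$, where

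$$
\ell(u)=(p-m)\log R-\frac{\tau R^2}{2}-\frac{|t|^2}{2R^2}.
$$

We have

$$
\ell'(0)=\frac{|t|^2-m(r^2+r^4)}{r^2\sqrt p}\to0,\qquad
\ell''(u)=-\frac2p\Big(\tau R^2+\frac{|t|^2}{R^2}\Big)\to-2,
$$

the latter locally uniformly in $u$. Since $\ell$ is concave, $\ell(u)-\ell(0)\le C-|u|$ for large $n$. By dominated convergence, the law of $u$ tends to $N(0,1/2)$ in total variation. The original model is given by the same formulas with $m$ and $|t|$ set to zero. Hence $\|P_t-\tilde P_t\|\to0$.

Write the reference density of $t$ as $\zeta(|t|^2)$, where $\zeta(y)=\mathrm E\{(2\pi R^2)^{-m/2}e^{-y/(2R^2)}\}$. In the regular range, the same domination gives

$$
(\log\zeta)'(y)=-\tfrac12\mathrm E(R^{-2}\mid|t|^2=y)=-\frac1{2r^2}+O(p^{-1/2}).
$$

That range has length $o(\sqrt p)$. So there is a constant $c_m$, free of $t$, such that

$$
\zeta(|t|^2)=c_m\,e^{-|t|^2/(2r^2)}\{1+o(1)\}. \tag{3.7}
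$$

*Step 2: the Gram matrix.* Under $P_t$,

$$
XX^T=tt^T/R^2+\mathcal W, \tag{3.8}
$$

where $\mathcal W$ is a standard Wishart matrix with $p-1$ degrees of freedom, independent of $R$. Fix a small $\varepsilon_0>0$, and let $G$ be the event that all eigenvalues of $XX^T/p$ lie in $[1-\varepsilon_0,1+\varepsilon_0]$.

With probability at least $1-2e^{-y^2/2}$, the square roots of the eigenvalues of $\mathcal W$ lie within $\sqrt m+y$ of $\sqrt{p-1}$ (Davidson and Szarek, 2001). Hence $P_t(G)\to1$.

*Step 3: factorization of the likelihood.* Write $\varphi(\cdot\,;\Gamma)$ for the $N(0,\Gamma)$ density. In the reference model, $t$ given $(X,D)$ is normal, with some mean $\mu(X,D)$ and with covariance

$$
\Gamma_0=\frac{XX^T}{\tau+n-m}=\frac{XX^T}{p/r^2+n}.
$$

Let $f(X)$ and $f(D)$ denote the reference densities. For every $t\in\mathbb R^m$, let $M_t$ be the measure with density

$$
c_m^{-1}\,1_G\,f(X)f(D)\,\varphi(t-\mu;\Gamma_0)\,e^{|t|^2/(2r^2)}. \tag{3.9}
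$$

Bayes' formula, (3.7) and Steps 1–2 give $\|M_t-P_t\|\to0$ for regular $(m,t)$.

As a function of $t$, (3.9) is the exponential of a quadratic with Hessian $-(\Gamma_0^{-1}-I/r^2)$. On $G$, the eigenvalues of $\Gamma_0^{-1}-I/r^2$ equal $1/J+O(\varepsilon_0)+o(1)$. For small $\varepsilon_0$ and large $n$ they lie in $(0,1/\sigma^2)$.

So (3.9) equals $\beta_0\,\varphi(t-t_0;\Gamma)$, where $\beta_0\ge0$, $t_0$ and $\Gamma\succ\sigma^2I$ depend only on $(X,D)$. It can therefore be written as

$$
\int A(z;X,D)\,\varphi(z-t;\sigma^2I)\,dz,\qquad A(z;X,D)=\beta_0\,\varphi(z-t_0;\Gamma-\sigma^2I)\ge0 .
$$

Let $\bar A(z)=\int A\,dX\,dD$. Let $\mathcal K(z,\cdot)$ have density $A/\bar A(z)$; the next step shows that $0<\bar A<\infty$ almost everywhere. Then $M_t$ is the image under $\mathcal K$ of the measure $\bar A(z)\varphi(z-t;\sigma^2I)\,dz$. It remains to show that this measure is close to $N(t,\sigma^2I)$.

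*Step 4: the normalizing factor.* For a unit vector $d\in\mathbb R^m$, put

$$
\kappa=\tau\,d^T(XX^T)^{-1}d-1/r^2 .
$$

Let $\nu$ be the image under $\kappa$ of the finite measure $c_m^{-1}1_G\det(2\pi XX^T/\tau)^{-1/2}f(X)\,dX$. By rotation invariance, $\nu$ does not depend on $d$. For small $\varepsilon_0$ and large $n$, it is supported in $|\kappa|\le1/(2\sigma^2)$.

Integrating (3.9) over $D$ replaces $f(D)\varphi(t-\mu;\Gamma_0)$ by $\varphi(t;XX^T/\tau)$. Taking $d=t/|t|$, we see that the image of $M_t$ under $\kappa$ is

$$
\nu_t(d\kappa)=e^{-\kappa|t|^2/2}\nu(d\kappa).
$$

In particular, $\int\bar A(z)\varphi(z-t;\sigma^2I)\,dz=\nu_t(\mathbb R)$ for every $t$.

With $\varrho=1-\sigma^2\kappa$, completing the square gives

$$
\varrho^{-m/2}e^{-\kappa|z|^2/(2\varrho)}\varphi(z-t;\sigma^2I)=e^{-\kappa|t|^2/2}\varphi(z-\varrho t;\varrho\sigma^2I).
$$

Thus $\bar A$ and $\int\varrho^{-m/2}e^{-\kappa|z|^2/(2\varrho)}\nu(d\kappa)$ have the same finite Gaussian convolution. By uniqueness of Laplace transforms they agree almost everywhere. Consequently

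$$
\bar A(z)\,\varphi(z-t;\sigma^2I)=\int\varphi(z-\varrho t;\varrho\sigma^2I)\,\nu_t(d\kappa). \tag{3.10}
$$

By (3.8) and the Schur complement formula, under $P_t$,

$$
\frac1{d^T(XX^T)^{-1}d}=\frac{|t|^2}{R^2}+\chi^2_{p-m}=\tau r^2+O_P(\sqrt p).
$$

So $\kappa=O_P(p^{-1/2})$ under $P_t$. The same holds under $\nu_t$, whose total mass tends to one. Pinsker's inequality gives

$$
\|N(\varrho t,\varrho\sigma^2I)-N(t,\sigma^2I)\|\le C|\kappa|(\sqrt m+|t|)=|\kappa|\,o(\sqrt p).
$$

Hence (3.10) is within $o(1)$ of $N(t,\sigma^2I)$ in total variation. This proves (3.6). ∎

*3.3. Two risk bounds.* The first lemma controls the estimator (2.5). Put

$$
e_w=\frac12-\frac1\pi\int_0^\Omega w(\omega/\Omega)\frac{\mathrm E\sin\omega B}{\omega}\,d\omega,\qquad
\Lambda=\Omega^2\sup_{0\le\omega\le\Omega}|w(\omega/\Omega)|\,e^{j_*\omega^2/2}.
$$

**Lemma 3.3.** *On $\mathcal P$, for large $n$, $\mathrm E(\hat e_w-e_w)^2\le C\Lambda^2(\log n)/n$.*

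*Proof.* We have $|g'|,|g''|\le\Lambda$ and $\mathrm Eg(B+\sqrt{j_*}Z)=e_w$. By (3.2), $|\mathrm E\hat e_w-e_w|\le C\Lambda n^{-1/2}$.

Use (3.3) with $N=n_*$, and put $D=\theta+\bar Y$. Given the training data, the variance of $\hat e_w$ is at most $\Lambda^2|D|^2/n'$. The expectation of this bound is at most $C\Lambda^2(\log n)/n$.

The conditional mean of $\hat e_w$ is within $\Lambda|\tilde Y^TD|$ of $f(D)$, where $f(y)=\mathrm Eg\{(\theta+Y)^Ty\}$. By (3.4), $\mathrm E(\tilde Y^TD)^2\le C/n$.

Since $\theta+Y$ has second moment matrix $I+\theta\theta^T$, both $|\nabla f|$ and the operator norm of $\nabla^2f$ are at most $C\Lambda$. Expand $f$ about $D-Y_i/n_*$, which is independent of $Y_i$. This gives

$$
\mathrm E\{f(D)-f(D-Y_i/n_*)\}^2\le C\Lambda^2\big(n_*^{-2}+n_*^{-4}\mathrm E|Y_i|^4\big)\le C\Lambda^2/n^2 .
$$

The Efron–Stein inequality now yields $\mathrm{Var}f(D)\le C\Lambda^2/n$. ∎

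For the lower bounds we adjust (3.5) so that its covariance is exactly $I$. Fix $r\in(\delta_-/2,\delta_+/2)$ and consider $\theta$ with $|R-r|\le n^{-1/2}\log n$. Replace $N(R,1)$ by $N(R,\beta^2)$, where

$$
(1-\eta)\beta^2+\eta r^2/R^2+\eta(1-\eta)(R-r^2/R)^2=1 .
$$

Then $a_i$ has variance one and mean $R'=(1-\eta)R+\eta r^2/R$. For $\eta\le1/2$ we have $\beta^2=1+O(\eta|R-r|)$. Take $\Pi_0$ to be the law of $X_i$ and $\Pi_1$ the law of $-X_i$. We call these the pairs *generated by* $(q,\eta)$.

**Lemma 3.4.** *Fix $r$, $C_0$ and $\gamma\in(0,1/2)$, and put $\Omega^2=(1-\gamma)^{-4}(n/p)\log n$. There is $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$.*

*Let $h$ be a fixed function with $\int(1+y^4)|h|<\infty$ and $\hat h=0$ on $(-1+\gamma,1-\gamma)$. Put $V(y)=\int_{-\infty}^yh$. Suppose that for large $n$ the densities $q_\pm\in\mathcal Q$ satisfy*

$$
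q_+(t)-q_-(t)=2\rho_n\Omega h(\Omega t),\qquad q_-(t)\ge c(1+t^2)^{-3},
$$

*with $\rho_n>0$ bounded. Then, for large $n$, the pairs generated by $(q_\pm,\eta)$ belong to $\mathcal P$. For every class $\mathcal C$ containing them and all $n\le N\le\infty$,*

$$
\mathcal R_n(N;\mathcal C)^{1/2}\ge(1-\gamma)\,\eta\rho_n\,\big|\mathrm EV(\Omega\sqrt{j_N}Z)\big|-Cn^{-1/2}\log n. \tag{3.11}
$$

*Proof.* A generated pair has $\delta=2R'\to2r$. In an orthonormal basis containing $v$, the coordinates of $Y$ are independent. All but one are normal, and that one has fourth moment at most $3+C\eta+o(1)$. Since $L>2$, the pair lies in $\mathcal P$ for small $\eta$.

Take $\sigma^2=(1-\gamma)J$. The function $\hat h$ has three bounded derivatives, and $q_-*\varphi_\sigma\ge c(1+z^2)^{-3}$. Plancherel's theorem gives

$$
\begin{aligned}
\chi^2(q_+*\varphi_\sigma,\,q_-*\varphi_\sigma)&\le C\int(1+z^6)\{(q_+-q_-)*\varphi_\sigma\}^2dz\\
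&\le C\int_{|\omega|\ge(1-\gamma)\Omega}(1+\omega^6)e^{-\sigma^2\omega^2}d\omega=o(1/n).
\end{aligned}
$$

So the distance between the two $n$-fold products tends to zero. By Theorem 3.2, $\limsup_n\|Q_n(q_+,\eta)-Q_n(q_-,\eta)\|$ can be made arbitrarily small by the choice of $\eta_0$.

Conditioning the prior on $|R-r|\le n^{-1/2}\log n$ changes each law by $o(1)$. Introducing $\beta$ changes it by at most $C\eta\sqrt n\,\mathrm E|R-r|\le C\eta$, by Pinsker's inequality. After these changes, $X_1,\dots,X_n$ is a sample from a generated pair with the signs reversed in class 1. Therefore the two mixture densities $f_\pm$ of the data satisfy $\int\min(f_+,f_-)\ge(1-\gamma)^2$ for large $n$.

For a generated pair, $B=R'a_i$. Since $\sup_y|\Phi(\lambda y)-\Phi(y)|\le C|\lambda-1|$ for $\lambda$ near one, we have, uniformly in $j\ge0$,

$$
e(j)=(1-\eta)\Phi\Big(\frac{-r^2}{\sqrt{r^2+j}}\Big)+\eta\int P(t+\sqrt jZ\le0)\,q_\pm(t)\,dt+O(|R-r|).
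$$

By (3.1), $e_N=\bar e\pm d_N+O(n^{-1/2}\log n)$. Here $\bar e$ is a number common to all these pairs, and $d_N=\eta\rho_n\mathrm EV(\Omega\sqrt{j_N}Z)$. For every estimator $\hat e$,

$$
\tfrac12\int\{(\hat e-\bar e-d_N)^2f_++(\hat e-\bar e+d_N)^2f_-\}\ge d_N^2\int\min(f_+,f_-).
$$

Minkowski's inequality completes the proof. ∎

For the constructions below, fix an even Schwartz function $H$ with $0\le H\le H(0)=1$, whose transform $\hat H$ is nonnegative and supported in $[-1,1]$. For example, take the normalized square of the Fourier transform of an even, smooth, nonnegative bump on $[-1/2,1/2]$. Put $H_\gamma(y)=H(\gamma y)$.

*3.4. The minimax rate of extrapolation.*

**Theorem 3.5.** *Let $p/n\to J\in(0,\infty)$ and $\alpha\in(0,1)$. There are $c,C>0$ such that, for large $n$ and all $n\le N\le\infty$,*

$$
c\,n^{-(1+\alpha)n/N}\le\mathcal R_n(N;\mathcal P)\le C\,n^{-(1-\alpha)n/N}.
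$$

*In particular, $\mathcal R_n(N;\mathcal P)=n^{-1/\lambda+o(1)}$ if $N/n\to\lambda\in[1,\infty)$. Moreover, $\mathcal R_n(N;\mathcal P)\to0$ if and only if $N=o(n\log n)$.*

*Proof.* *Upper bound.* Put $\Omega^2=(1-\alpha)(n/p)\log n$ and $x=j_N\Omega^2$. The required bound is $Ce^{-x}$. If $x<1$, the constant estimator $1/2$ suffices.

If $x\ge1$, use (2.5) with $w(u)=e^{-xu^2/2}$. By (2.6),

$$
|e_w-e(j_N)|\le\frac1\pi\int_\Omega^\infty e^{-j_N\omega^2/2}\frac{d\omega}\omega\le\frac{e^{-x/2}}{\pi x}.
$$

Since $j_*\ge j_N$ and $j_*\Omega^2=(1-\alpha)\log n+O(1)$, we have $\Lambda^2\le C(\log n)^2n^{1-\alpha}e^{-x}$. Lemma 3.3 gives

$$
\mathrm E(\hat e_w-e_w)^2\le C(\log n)^3n^{-\alpha}e^{-x}.
$$

Finally, $|e_N-e(j_N)|^2\le C/n\le Ce^{-x}$ by (3.1).

*Lower bound.* If $(1+\alpha)n/N\ge1$, the bound follows from Theorem 4.1 below. Suppose that $(1+\alpha)n/N<1$. Choose $\gamma$ with $(1+\gamma)^2(1-\gamma)^{-4}\le1+\alpha/2$, and take $r$ and $\Omega$ as in Lemma 3.4. With $\vartheta=1/(2+2r^2)$ and $\rho=\vartheta/\int H_\gamma$, put

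$$
q_\pm(t)=(1-\vartheta)q_0(t)+\rho\,\Omega H_\gamma(\Omega t)(1\pm\sin\Omega t).
$$

The Fourier transform of $h(y)=H_\gamma(y)\sin y$ vanishes on $(-1+\gamma,1-\gamma)$. Hence $q_+$ and $q_-$ have the same mass, mean and variance.

Let $q_0$ be a Student density with five degrees of freedom, shifted and scaled so that this mean and variance both equal $r^2$. This is possible, because the variance required of $q_0$ tends to $r^2/\{2(1-\vartheta)^2\}>0$. The fourth moments of $q_\pm$ are bounded and $q_\pm\ge c(1+t^2)^{-3}$. So Lemma 3.4 applies.

By Fourier inversion, for $y\ge0$,

$$
|\mathrm EV(\sqrt yZ)|=\frac1{2\pi}\int_{1-\gamma}^{1+\gamma}\hat H_\gamma(u-1)\,e^{-yu^2/2}\,\frac{du}u\ge c\,e^{-(1+\gamma)^2y/2}. \tag{3.12}
$$

The first term in (3.11) is thus at least $c\,n^{-(1+\alpha/2)n/(2N)}$. The exponent satisfies

$$
\frac{(1+\alpha/2)n}{2N}\le\frac{1+\alpha/2}{2(1+\alpha)}<\frac12 .
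$$

So the first term dominates the second, uniformly over these $N$. ∎

*3.5. The exact constant under smoothness.* For $x\ge0$, define

$$
K_k(x)=\frac4\pi\sum_{l=0}^\infty\frac{(-1)^{l(k+1)}}{(2l+1)^{k+1}}\,e^{-(2l+1)^2x/2}.
$$

The value $K_k(0)$ is Favard's constant.

**Theorem 3.6.** *Let $p/n\to J\in(0,\infty)$, let $k\ge2$ be an integer, and let $M>0$.*

*(a) If $(n/N)\log n\to x\in[0,\infty)$, then*

$$
\mathcal R_n(N;\mathcal P_{k,M})^{1/2}=\{1+o(1)\}\,M\,K_k(x)\Big(\frac{4J}{\delta_-^2\log n}\Big)^{k/2}.
$$

*This includes $N=\infty$, with $x=0$.*

*(b) If $N\ge n$ and $N/n\to\lambda\in[1,\infty)$, then $\mathcal R_n(N;\mathcal P_{k,M})=n^{-1/\lambda+o(1)}$.*

*Proof.* *An extremal kernel.* For $y\ge0$, we construct a real integrable function $\Psi$, with the parity of $k$, such that

$$
\hat\Psi(u)=(iu)^{-k}e^{-yu^2/2}\quad(|u|\ge1),\qquad\int|\Psi|=K_k(y). \tag{3.13}
$$

This is an instance of the extremal construction of Sz.-Nagy (1939). We include the short argument.

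For $u>0$, put $\psi(u)=u^{-k}e^{-yu^2/2}$ and $a(u)=yu+k/u$. Then

$$
\psi''=(a^2-a')\psi,\qquad-\psi'''=\{a(a^2-3a')+a''\}\psi .
$$

Both are nonnegative, because $a^2\ge2ky$, $a'\le y$ and $a''>0$. It follows that

$$
2\sum_{l\ge0}(-1)^{l(k+1)}\psi(|u|+2l+1)
$$

is even, continuous, convex on $(0,\infty)$ and vanishes at infinity. For even $k$, convexity is seen by pairing consecutive terms. By Pólya's criterion, this function is the Fourier transform of an even integrable $f\ge0$.

Take $\Psi(z)=\pm f(z)\cos z$ for even $k$ and $\Psi(z)=\pm f(z)\sin z$ for odd $k$. With the appropriate sign, the series telescopes to give the first part of (3.13). The second part follows by integrating $\Psi$ against the boundedly convergent Fourier series of $\mathrm{sign}(\cos z)$ or $\mathrm{sign}(\sin z)$.

*Upper bound in (a).* Fix $\gamma\in(0,1)$. Put $\Omega^2=(1-\gamma)(n/p)\log n$ and $y=j_N\Omega^2$, so that $y\to(1-\gamma)x$. Let

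$$
w(u)=e^{-yu^2/2}-(iu)^k\hat\Psi(u).
$$

This function is real, even and bounded uniformly in $n$, and it vanishes for $|u|\ge1$. If $F$ is the distribution function of $B$, then

$$
e_w=e(j_N)-\Omega^{-k}\int\Psi(z)F^{(k)}(-z/\Omega)\,dz. \tag{3.14}
$$

To verify (3.14), add independent $N(0,\varepsilon^2)$ noise to $B$, apply Fourier inversion, and let $\varepsilon\to0$.

Let $G_r(z)=\Phi\{(z-r^2)/r\}$ and

$$
c_n(r)=\Omega^{-k}\int\Psi(z)G_r^{(k)}(-z/\Omega)\,dz .
$$

We use the estimator $\hat e_w+c_n(\hat r)$. By (2.2), $\|F^{(k)}-G_r^{(k)}\|_\infty\le Mr^{-k}$. Hence

$$
|e_w+c_n(r)-e(j_N)|\le MK_k(y)(r\Omega)^{-k}.
$$

The derivative of $c_n$ is bounded on $[\delta_-/2,\delta_+/2]$. By Lemma 3.3, (2.4) and (3.1), the remaining errors have root mean square $O\{n^{-\gamma/2}(\log n)^{3/2}\}$. Use $r\ge\delta_-/2$, let $n\to\infty$, and then let $\gamma\to0$.

*Lower bound in (a).* Take $r,\gamma,\Omega$ as in Lemma 3.4. The Euler spline

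$$
\mathcal E(z)=\frac4\pi\sum_{l\ge0}\frac{(-1)^{l(k+1)}}{(2l+1)^{k+1}}\cos(2l+1)z
$$

satisfies $|\mathcal E^{(k)}|=1$ almost everywhere and $\mathrm E\,\mathcal E(\sqrt xZ)=K_k(x)$.

Put $V=H_\gamma\mathcal E$ and $h=V'$. By Leibniz's rule, $\|V^{(k)}\|_\infty\le1+C\gamma$. The function $h$ decreases faster than any power, and $\hat h=0$ on $(-1+\gamma,1-\gamma)$.

Let $q_0$ be the Student density with five degrees of freedom, mean $r^2$ and variance $r^2$. Put

$$
q_\pm(t)=q_0(t)\pm\rho_n\Omega h(\Omega t),\qquad
\rho_n=\frac{(1-\gamma)M}{\eta\,(r\Omega)^k\,\|V^{(k)}\|_\infty}. \tag{3.15}
$$

Since $k\ge2$, we have $\rho_n\Omega\to0$ for each fixed $\eta$. So $q_0/2\le q_\pm\le2q_0$ for large $n$. The moments of $h$ of orders $0,1,2$ vanish. Thus $q_\pm\in\mathcal Q$, with $C_0$ independent of $\eta$.

Let $Q_\pm$ be the distribution functions of $q_\pm$. For a generated pair,

$$
F_c(z)=(1-\eta)\Phi\{(z+R'-R)/\beta\}+\eta\,Q_\pm\{R(z+R')\}.
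$$

Therefore $\|(F_c-\Phi)^{(k)}\|_\infty\le(1-\gamma)M+C\eta+o(1)$. For small $\eta$ and large $n$, the pairs lie in $\mathcal P_{k,M}$. Lemma 3.4 gives

$$
\liminf_n\,(r\Omega)^k\,\mathcal R_n(N;\mathcal P_{k,M})^{1/2}\ge\frac{(1-\gamma)^2M}{1+C\gamma}\,\big|\mathrm EV\{(1-\gamma)^{-2}\sqrt x\,Z\}\big|.
$$

As $\gamma\to0$, the right side tends to $MK_k(x)$ by dominated convergence. Letting $r\downarrow\delta_-/2$ proves (a).

*Proof of (b).* The upper bound follows from Theorem 3.5. For $\lambda=1$, the lower bound follows from Theorem 4.1. For $\lambda>1$, use (3.15) with $h(z)=H_\gamma(z)\sin z$ and its primitive $V$. The generated pairs lie in $\mathcal P_{k,M}$ as before. By (3.11) and (3.12), for small $\gamma$,

$$
\mathcal R_n(N;\mathcal P_{k,M})\ge c(\log n)^{-k}\,n^{-(1+\gamma)^2(1-\gamma)^{-4}n/N}.
$$

Now let $\gamma\to0$. ∎

## 4 The Gaussian case from Theorem 3.1

On $\mathcal N$ we have $B\sim N(r^2,r^2)$, so

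$$
e(j)=\Phi\big(-r^2/\sqrt{r^2+j}\big). \tag{4.1}
$$

Theorem 3.1 therefore recovers the second limit in (1.1), a formula that goes back to Deev (1970) and Raudys (1972). It also gives the following standard parametric benchmark.

**Theorem 4.1.** *If $p/n\to J\in(0,\infty)$, then $c/n\le\mathcal R_n(N;\mathcal N)\le C/n$ for large $n$ and all $n\le N\le\infty$.*

*Proof.* For $r\in[\delta_-/2,\delta_+/2]$ and $j\in[0,2J]$, the derivative of (4.1) in $r$ lies between two negative constants. Substituting $\hat r$ in (4.1) gives the upper bound, by (2.4) and (3.1).

For the lower bound, fix a unit vector $v$. Compare the pairs with $\mu_0=-\mu_1$ equal to $rv$ and to $(r+a/\sqrt n)v$. For a sufficiently large constant $a$, (3.1) shows that their values of $e_N$ differ by at least $n^{-1/2}$. Their sample densities satisfy $\int\min(f_+,f_-)=2\Phi(-a/2)$. The last inequality in the proof of Lemma 3.4 finishes the argument. ∎

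## 5 Examples and discussion

*5.1. Examples.* Take $\delta^2=4$, the value used by Zollanvari and Genton (2013). Let the coordinate of $Y$ along $\theta$ be normal, Laplace or uniform, and let the others be independent and normal. All three models satisfy (2.1) with $L=5$. Their values of $e_\infty$ are

$$
\Phi(-1)\approx0.159,\qquad \tfrac12e^{-\sqrt2}\approx0.122,\qquad \tfrac12(1-1/\sqrt3)\approx0.211 .
$$

The estimator $\Phi(-\hat r)$ converges to the first value in all three cases.

On either non-Gaussian class, predicting the effect of doubling the sample has minimax root mean squared error $n^{-1/4+o(1)}$. For a tenfold increase it is $n^{-1/20+o(1)}$.

For $k=2$, we have $K_2(0)=\pi^2/8\approx1.234$ and $K_2(1)\approx0.772$. So on $\mathcal P_{2,M}$, the minimax root mean squared error at $N=n\log n$ is asymptotically about 63% of its value at $N=\infty$.

*5.2. Discussion.* Relation (1.2) works because one number, $\delta$, determines the law of the population score. Without normality, frequency $\omega$ of that law appears in the observed scores with weight $e^{-p\omega^2/(2n)}$. It is lost in sampling noise once this weight falls below $n^{-1/2}$. The same frequency enters $e_N$ with weight $e^{-p\omega^2/(2N)}$, which at the threshold equals $n^{-n/(2N)}$. Theorem 3.2 shows that, in the worst case, the rest of the data cannot move this threshold to first order.

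The lower bounds hold for every $L>2$ and every $M>0$. They cover every smoothing function and every data-dependent smoothing parameter. They are, however, asymptotic worst-case statements. The constant $c$ in Theorem 3.5 may be small, and we make no claim about the performance of (2.5) at moderate sample sizes.

## 6 Conclusion

For balanced LDA with a known covariance matrix under Kolmogorov asymptotics, Gaussian theory gives the entire learning curve at the parametric rate. Under the fourth-moment condition (2.1), the exponent of the minimax rate is divided by $N/n$, and uniform consistency ends at $N$ of order $n\log n$. The smoothness condition (2.2) leaves the exponent unchanged for bounded $N/n$. It restores consistency at and beyond $n\log n$, at a logarithmic rate with an explicit constant.

Unequal class sizes and LDA with an estimated covariance matrix remain open, as do the subpolynomial factors in the rate for bounded $N/n$.
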